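# The Exact Gain–Excess Trade-off of Manipulator Safety Filters under State and Torque Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter for a manipulator should enforce its barrier constraints, meet the torque limits whenever possible, and respond to measurements with bounded gain. We determine how closely these requirements can be met together. We consider all static filters that enforce joint-wise acceleration bounds and leave feasible commands unchanged. Let $L$ be the Lipschitz gain with respect to the measured torque, and let the torque excess be at most $\eta$ times the smallest feasible correction. Such a filter exists if and only if $\sigma\le\eta+L\sigma^2$ for every singular value $\sigma$ of every submatrix of the inertia matrix over the joint range. A purely quadratic slack penalty attains every such pair with $\eta>0$. If some minor of the inertia matrix vanishes somewhere but not identically, the least gain is exactly $1/(4\eta)$ for small $\eta$, and no finite $\ell_1$ penalty weight is exact. This covers every arm with an orthogonal roll–pitch–roll wrist whose pitch range exceeds $180^\circ$. Under a further transversality condition, with an exact model and a large enough barrier rate and wrench range, the least Lipschitz constant of any safe feedback with torque overshoot $\epsilon$ is $\Theta(1/\epsilon)$.

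## I. Introduction

A robot in contact with a person must keep its joints within position and speed limits while the contact force consumes part of its torque. Control barrier functions (CBFs) convert the joint limits into a box of admissible accelerations. The inertia matrix couples this box to the torque limits, and a safety filter must reconcile the two using a noisy force measurement.

Lawan et al. [1] use a quadratic program (QP) with hard barrier constraints and an exact $\ell_1$ penalty [2] on the torque slack. They state that a large enough weight meets the torque limits whenever the wrench permits it, and that the solution is locally Lipschitz. We ask how far these two properties can be achieved together, by this filter or any other.

Most regularity results concern one prescribed optimiser. Robinson's example [3] shows that the Mangasarian–Fromovitz constraint qualification (MFCQ) does not make a QP solution Lipschitz, although adding a constant-rank condition does [4]. Mestres et al. [5] show that closed-loop uniqueness can be lost, and Alyaseen et al. [6] locate the discontinuities of minimum-norm CBF controllers. Cánovas et al. [7] compute Lipschitz moduli for QPs with fixed matrices. For one CBF and box inputs, Autenrieb et al. [8] identify the forced input at the feasibility boundary and note the ill-conditioning there.

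Other work changes the optimiser. Agrawal et al. [9] obtain a Lipschitz reformulation when a Lipschitz feasible selection is available, and Albustami et al. [10, Thm. 4] prove that a quadratically softened filter is Lipschitz. These results do not identify the least violation that is possible at a given gain.

For linear operators, that question is Stechkin's problem [11], and the bound $\sigma/(1+k\sigma^2)\le1/(2\sqrt k)$ is standard in Tikhonov regularisation [12]. We carry this viewpoint over to nonlinear filters with inequality constraints. Submatrices then enter as they do in Hoffman's error bound [13].

The *primary contributions* are the following.

1. We find the exact attainable set of gain and torque excess over all static filters that enforce the box and pass feasible commands. The QP of [1] with its $\ell_1$ term removed attains every pair with positive excess (Theorem 1).
2. When a minor of the inertia matrix vanishes somewhere but not identically, the frontier for small excess is $L\eta=1/4$. The $\ell_1$ filter then has infinite gain and is also inexact (Corollary 1). Under joint-range conditions, this covers orthogonal wrists and all planar arms with at least three links and non-constant inertia (Proposition 1).
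3. Under a transversality condition, with an exact model and a large barrier rate and wrench range, no continuous safe feedback meets the torque limits for all admissible wrenches. Overshoot $\epsilon$ costs a Lipschitz constant of order exactly $1/\epsilon$ (Theorem 2).

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $[s]_+=\max\{s,0\}$, and $\mathbf 1_i$ is the $i$-th coordinate vector. A box is a product of compact intervals, and $N_{\mathcal B}(a)$ is its normal cone at $a$. $M_{IS}$ is the submatrix with rows $I$ and columns $S$.

## II. Problem Formulation

Consider a rigid serial arm with $n$ revolute joints,

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+J(q)^\top F,\tag{1}$$

where $M\succ0$, $x=(q,\dot q)$, and $F\in\mathbb R^6$ is the measured end-effector wrench. A commanded acceleration $a$ is converted into the torque

$$u=M(q)a-b.\tag{2}$$

With an exact model, the *base torque* is $b=J^\top F-C\dot q-G$, and $\ddot q=a$. In [1], $M$ is a nominal inertia and $b$ also contains adaptive estimates. Theorem 1 and Corollary 1 use only (2), so they apply in both cases.

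Joint $i$ has speed limit $\bar v_i>0$. Joints in $\mathcal J_p$ also have a position limit $\bar q_i>0$, while joints in $\mathcal J_v$ range over a circle. The resulting configuration set $\mathcal Q$ is compact and connected. For an even $l\ge2$, the barriers of [1] are, up to scaling,

$$h_i^\pm=\begin{cases}1-[\pm q_i/\bar q_i]_+^l-[\pm\dot q_i/\bar v_i]_+,&i\in\mathcal J_p,\\ 1\mp\dot q_i/\bar v_i,&i\in\mathcal J_v.\end{cases}\tag{3}$$

The safe set $\mathcal C^*$, on which all of these are nonnegative, is compact and contains $\mathcal Q\times\{0\}$. A barrier rate $\gamma>0$ gives the acceleration box $\mathcal B(x)$ defined by

$$\pm a_i\le\bar v_i\Big(\gamma h_i^\pm\mp l\frac{\dot q_i}{\bar q_i}[\pm q_i/\bar q_i]_+^{l-1}\Big),\tag{4}$$

with the last term absent for $i\in\mathcal J_v$. Theorem 1 and Corollary 1 allow any boxes satisfying the next assumption, including boxes shifted and tightened by robust margins.

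**Assumption 1.** The torque set $\mathcal U$ is a box with sides of length at least $w_U>0$. For every $x\in\mathcal C^*$, the box $\mathcal B(x)$ has sides of length at least $w_B>0$.

With $P_{\mathcal U}$ the projection onto $\mathcal U$, define the *torque excess* and the feasible set by

$$e(u)=u-P_{\mathcal U}(u),\qquad \mathcal K(x,b)=\{a\in\mathcal B(x):M(q)a-b\in\mathcal U\}.$$

As in [1], a wrench is *admissible* when $\mathcal K\ne\emptyset$. For a nominal acceleration $p$, the smallest feasible correction is then $R=\operatorname{dist}(p,\mathcal K)$.

For $L,\eta\ge0$, an **$(L,\eta)$-filter** is any map $\pi(x,p,b)\in\mathcal B(x)$, defined for $x\in\mathcal C^*$ and $p,b\in\mathbb R^n$, with these properties:

(i) *Transparency:* $\pi(x,p,b)=p$ whenever $p\in\mathcal K(x,b)$.

(ii) *Gain:* $\|\pi(x,p,b)-\pi(x,p,b')\|\le L\|b-b'\|$ for all arguments.

(iii) *Excess:* $\|e(M\pi-b)\|\le\eta R$ whenever $\mathcal K\neq\emptyset$.

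Thus $L$ bounds the acceleration jitter caused by an error in the measured torque. No regularity in $x$ or $p$ is required. A filter is *exact* if (iii) holds with $\eta=0$. The objective is to find all attainable pairs $(L,\eta)$.

## III. Methodology

### A. Soft-Constrained Filters

Eliminating the slack from the QP of [1] gives

$$\pi_{\rho,k}=\arg\min_{a\in\mathcal B(x)}\ \tfrac12\|a-p\|^2+\rho\|e(Ma-b)\|_1+\tfrac k2\|e(Ma-b)\|^2,\tag{5}$$

where $k$ is the weight called $\varepsilon_s$ there. For $\rho,k\ge0$ the minimiser is unique and the filter is transparent. For $\rho=0$ it is characterised by

$$p-a-kM^\top e\in N_{\mathcal B}(a),\qquad e=e(Ma-b).\tag{6}$$

### B. Coupling Spectrum

When the motors in $I$ are saturated and only the joints in $S$ are free of their barrier bounds, the filter acts through $M_{IS}$. We therefore define

$$\Sigma=\{\sigma>0:\sigma\text{ is a singular value of }M_{IS}(q)\text{ for some }q\in\mathcal Q\text{ and }I,S\neq\emptyset\}.$$

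Although $M$ is uniformly positive definite, $\Sigma$ can accumulate at zero. We call the arm *degenerate* if some minor of $M$ vanishes at a point of $\mathcal Q$ without vanishing identically.

### C. Test Data

Each $\sigma\in\Sigma$ yields a test that every filter must pass. Take a corresponding $q,I,S$ and put $x=(q,0)$. Let $y,z$ be unit left and right singular vectors, extended by zeros to $\mathbb R^n$. Then $Mz-\sigma y$ vanishes on $I$, and $g=M^\top y-\sigma z$ vanishes on $S$.

Choose $p$ to maximise $g^\top a$ over $\mathcal B(x)$, with its coordinates in $S$ at their midpoints. Choose $u^0$ to minimise $y^\top u$ over $\mathcal U$, with its coordinates outside $I$ at their midpoints. Set

$$b^t=Mp-u^0+t\sigma y,\qquad t_0=\tfrac12\min\{w_B,\ w_U/\max_{\mathcal Q}\|M\|\}.\tag{7}$$

The number $t_0$ does not depend on $\sigma$.

## IV. Main Results

**Lemma 1.** For the test data and $0\le t\le t_0$, we have $p+tz\in\mathcal K(x,b^t)$. Moreover, every $a\in\mathcal B(x)$ satisfies

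$$\|e(Ma-b^t)\|\ge-y^\top e(Ma-b^t)\ge\sigma\big(t-z^\top(a-p)\big).\tag{8}$$

*Proof.* The acceleration $p+tz$ has torque $u^0+t(Mz-\sigma y)$. In both vectors only midpoint coordinates move, each by at most half a side length. This proves feasibility.

For $u=Ma-b^t$, the choices of $u^0$ and $p$ give

$$-y^\top e(u)\ge y^\top(u^0-u)=t\sigma-(\sigma z+g)^\top(a-p)\ge t\sigma-\sigma z^\top(a-p).\qquad\blacksquare$$

**Lemma 2.** Fix $M$, $\mathcal B$ and $k\ge0$. Let $\phi$ be the maximum of $\sigma/(1+k\sigma^2)$ over the singular values of all submatrices of $M$. Then $\pi_{0,k}$ is $1$-Lipschitz in $p$ and $k\phi$-Lipschitz in $b$. If $\mathcal K\neq\emptyset$, its excess satisfies $\|e\|\le\phi R$.

*Proof.* We use the active-set decomposition of parametric QPs [14]. Assign each acceleration and each torque one of three modes: lower, free or upper. Let $S$ index the free accelerations, let $I$ index the non-free torques, and put $A=M_{IS}$. The equalities in (6) fix $a_j$ for $j\notin S$, set $e_i=0$ for $i\notin I$, and require

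$$a_S=p_S-kA^\top e_I,\qquad e_I=Aa_S-b_I+\text{const}.$$

They have a unique solution, which is affine in $(p,b)$. With $H=(\mathrm{Id}+kA^\top A)^{-1}$,

$$\frac{\partial a_S}{\partial p_S}=H,\qquad\frac{\partial a_S}{\partial b_I}=kHA^\top,\qquad\frac{\partial e_I}{\partial p_S}=AH.$$

The other blocks of $\partial a/\partial p$, $\partial a/\partial b$ and $\partial e/\partial p$ are zero. By the singular value decomposition of $A$, these three derivatives have norms at most $1$, $k\phi$ and $\phi$.

The remaining conditions in (6) are non-strict linear inequalities, so each affine formula gives the minimiser on a closed polyhedron. Finitely many such polyhedra cover all $(p,b)$. Subdividing line segments makes the three bounds global.

Finally, $e=0$ when $p$ is replaced by its nearest point in $\mathcal K$. Since $e$ is $\phi$-Lipschitz in $p$, we get $\|e\|\le\phi R$. $\blacksquare$

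**Lemma 3.** Let $k>0$, and let $a,a'$ be the outputs of $\pi_{0,k}$ for data $(M,\mathcal B,p,b)$ and $(M',\mathcal B',p',b')$. Suppose $\mathcal B=[\alpha,\beta]$ and $\mathcal B'=[\alpha',\beta']$ have positive side lengths. Write $\Delta$ for primed minus unprimed data, $d=\|\Delta\alpha\|+\|\Delta\beta\|$, and $e=e(Ma-b)$. Then

$$\|a'-a\|\le\|\Delta p\|+2d+k\|e\|\|\Delta M\|+\tfrac{\sqrt k}2\big(\|\Delta b\|+\|a\|\|\Delta M\|+\|M'\|d\big).\tag{9}$$

*Proof.* Let $\tilde a$ be the image of $a$ under the coordinate-wise increasing affine map from $\mathcal B$ onto $\mathcal B'$. Then $\|\tilde a-a\|\le d$ and $N_{\mathcal B'}(\tilde a)=N_{\mathcal B}(a)$. By (6), $\tilde a$ is the output for $(M',\mathcal B',\tilde p,\tilde b)$, where

$$\tilde p=p+\tilde a-a+k\,\Delta M^\top e,\qquad\tilde b=b+M'\tilde a-Ma.$$

Compare $(\tilde p,\tilde b)$ with $(p',b')$ using Lemma 2 and $\phi\le1/(2\sqrt k)$. $\blacksquare$

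**Theorem 1.** Under Assumption 1, an $(L,\eta)$-filter exists if and only if

$$\sigma\le\eta+L\sigma^2\qquad\text{for all }\sigma\in\Sigma.\tag{10}$$

If (10) holds with $\eta>0$, then $\pi_{0,k}$ with $k=L/\eta$ is such a filter. If it holds with $\eta=0$, then $\lim_{k\to\infty}\pi_{0,k}$ is one. The least attainable gain is therefore

$$L^*(\eta)=\sup_{\sigma\in\Sigma}\frac{[\sigma-\eta]_+}{\sigma^2}.\tag{11}$$

**Corollary 1.** Suppose, in addition, that the arm is degenerate.

(i) For all sufficiently small $\eta>0$, $L^*(\eta)=1/(4\eta)$. No $(L,0)$-filter exists.

(ii) For every $\rho>0$ and $k\ge0$, the filter $\pi_{\rho,k}$ has no finite gain, and it violates the torque limits for some data with $\mathcal K\ne\emptyset$.

*Proofs.* See Appendix A.

**Remark 1.** Exact penalty theory supplies a sufficient $\rho$ for each fixed feasible problem. Corollary 1 shows that no single weight serves all the problems posed by a degenerate arm. An $\ell_1$ term of any size destroys the finite gain without securing exactness.

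**Remark 2.** Two variants follow from the same proof. First, requirement (iii) may be replaced by the absolute bound $\|e\|\le\epsilon$ whenever $R\le\bar R$, for a fixed $\bar R\in(0,t_0]$. Theorem 1 then holds with $\eta=\epsilon/\bar R$, by testing at $t=\bar R$. Second, if the vanishing minor is a single entry, $y$ in (8) is a signed coordinate vector. Corollary 1(i) then also holds when the excess is measured at the worst joint.

Theorem 1 requires transparency and lets $p$ and $b$ vary freely. The next result needs neither, and it uses only physical states and wrenches.

**Assumption 2.** There are $i\in\mathcal J_v$, $j\ne i$ and $q^0$ strictly inside the position limits such that $w(q)=M(q)^{-1}\mathbf 1_i$ satisfies

$$w_j(q^0)=0,\qquad\nabla w_j(q^0)\ne0,\qquad J(q^0)w(q^0)\ne0.$$

In words, the effect of motor $j$ on joint $i$ reverses at $q^0$, and the wrench can accelerate joint $i$ there.

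Let $\mathcal A$ be the set of pairs $(x,F)$ with $x\in\mathcal C^*$, $\|F\|\le\bar F$ and $F$ admissible. Consider a feedback $u(x,F)$ that is continuous near $\mathcal C^*\times\mathbb R^6$. It is *safe* if, for every continuous wrench signal, all solutions starting in $\mathcal C^*$ respect the position and speed limits. Its *overshoot* is $\sup_{\mathcal A}\|e(u)\|$.

**Theorem 2.** Consider (1) with an exact model, the box (4) and Assumption 2. Fix sufficiently large $\gamma$ and $\bar F$, and a locally Lipschitz nominal law $p(x,F)$. There are $c_1,c_2,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.

(i) No safe continuous feedback has zero overshoot.

(ii) Every safe feedback with overshoot at most $\epsilon$ has Lipschitz constant at least $c_1/\epsilon$ on $\mathcal A$.

(iii) For a suitable $k$ of order $\epsilon^{-2}$, the feedback $M\pi_{0,k}-b$ is safe, has overshoot at most $\epsilon$, and has Lipschitz constant at most $c_2/\epsilon$ on $\mathcal A$.

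*Proof.* See Appendix B.

The proof of (i) also shows that the Lipschitz feasible selection assumed in [9] does not exist on $\mathcal A$. We now identify arms that meet our hypotheses.

**Proposition 1.** Let $n\ge3$.

(a) Suppose axis $n-1$ meets axis $n-2$ at a right angle and is perpendicular to axis $n$. If the range of joint $n-1$ exceeds $180^\circ$, the arm is degenerate through the entry $M_{n-2,n}$, whatever its inertial parameters.

(b) A planar arm with link lengths $\ell_r>0$, whose second joint has range exceeding $180^\circ$, is degenerate if and only if $M$ is non-constant.

(c) A degenerate arm as in (b) satisfies Assumption 2 if $1\in\mathcal J_v$ and $I_r\ne m_r\ell_rc_r$ for all $r\ge2$. Here link $r$ has mass $m_r$, inertia $I_r$ about joint $r$, and centre-of-mass coordinate $c_r$ along the link.

Part (a) covers the roll–pitch–roll wrist of the KINOVA Gen3, whose sixth joint has range $\pm117^\circ$ in [1]. The inertial condition in (c) holds for uniform rods.

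### A. Verification of Proposition 1

*1) Orthogonal wrists.* Let $\nu_r$ be the unit vector along axis $r$. Let $o$ be the intersection of axes $n-2$ and $n-1$, and let $o_n$ lie on axis $n$. Then

$$M_{n-2,n}=\int_{\text{link }n}\big\langle\nu_{n-2}\times(\zeta-o),\ \nu_n\times(\zeta-o_n)\big\rangle\,dm(\zeta).$$

In the frame of link $n-1$, varying $q_{n-1}$ only rotates $\nu_{n-2}$, within a plane containing $\nu_n$. Hence the entry equals $A\cos q_{n-1}+B\sin q_{n-1}$, with $A,B$ analytic in $q_n$.

When $\nu_{n-2}=\nu_n$, it equals

$$M_{nn}+m_n\big\langle\nu_n\times(o_n-o),\ \nu_n\times(\zeta_c-o_n)\big\rangle,$$

where $\zeta_c$ is the centre of mass. The mean of this expression over a turn of $q_n$ is $M_{nn}>0$. By analyticity, $(A,B)\ne0$ for some $q_n$ within its limits. The resulting nonzero sinusoid has a zero in the range of $q_{n-1}$, which proves (a).

*2) Planar arms.* Use the absolute angles $\theta_r=q_1+\dots+q_r$. Let $\lambda_r\in\mathbb R^2$ be the vector along link $r$, let $\chi_r$ run from joint $r$ to the link's centre of mass, and put $\bar m_r=\sum_{s>r}m_s$ and $g_r=m_r\chi_r+\bar m_r\lambda_r$. In these angles the inertia matrix $D$ has entries

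$$D_{sr}=\lambda_s^\top g_r\quad(s<r),\qquad D_{rr}=I_r+\bar m_r\ell_r^2.$$

Let $D_*$ be $D$ without its first row and column. Let $\Gamma$ and $\Lambda$ have rows $g_r^\top$ and $\lambda_r^\top$ for $r\ge2$. In absolute angles, $w=M^{-1}\mathbf 1_1$ becomes

$$D^{-1}\mathbf 1_1=w_1\,(1,\omega_2,\dots,\omega_n),\qquad\omega=-D_*^{-1}\Gamma\lambda_1,\qquad w_1>0.$$

In the frame of link 2, $\lambda_1=\ell_1(\cos q_2,-\sin q_2)$, while $D_*$ and $\Gamma$ depend only on $q_3,\dots,q_n$. For $j\ge3$ we therefore have

$$w_j=w_1(\omega_j-\omega_{j-1})=w_1(A_j\cos q_2+B_j\sin q_2),$$

with $A_j,B_j$ analytic in $q_3,\dots,q_n$.

Suppose all these coefficients vanish identically. Then $\omega_2\equiv\dots\equiv\omega_n$ for all angles. A half-turn of $\theta_n$ alone reverses the off-diagonal entries in the last row and column of $D$, so it reverses $\omega_n$ and preserves $\omega_2$. Thus $\omega\equiv0$. It follows that $\Gamma=0$, so $M$ is constant.

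If $M$ is non-constant, some $(A_j,B_j)$ is consequently nonzero at an interior choice of $q_3,\dots,q_n$. Then $w_j$ has a simple zero in the interior of the range of $q_2$. Since $w_j\det M$ is a minor up to sign, the arm is degenerate. An arm with constant $M$ is not degenerate, which completes (b).

*3) Effect of the wrench.* Up to a quarter-turn, the translational part of $Jw$ is

$$w_1(\lambda_1+\Lambda^\top\omega)=w_1(\mathrm{Id}_2-\Lambda^\top D_*^{-1}\Gamma)\lambda_1.$$

The matrix in parentheses has determinant $\det(D_*-\Gamma\Lambda^\top)/\det D_*$. By the formula for $D$, the matrix $D_*-\Gamma\Lambda^\top$ is upper triangular with diagonal entries $I_r-m_r\ell_rc_r\ne0$. Hence $Jw\ne0$ everywhere. Together with the simple zero found above, this proves (c). $\blacksquare$

## V. Tuning Guidelines

**Penalty weights.** To optimise gain against excess, set $\rho=0$ and tune $k$. The choices below are valid for every arm and require no knowledge of $\Sigma$. On degenerate arms their gains are optimal for small $\eta$.

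| Specification | Weight $k$ | Guarantee |
|---|---|---|
| Gain at most $L$ | $4L^2$ | $\eta=1/(4L)$ |
| Excess ratio at most $\eta$ | $1/(4\eta^2)$ | $L=1/(4\eta)$ |

**Hard actuator limits.** Shrink each end of each torque interval by $\epsilon$ and use $k=\bar R^2/(4\epsilon^2)$. The true limits then hold whenever the shrunken problem is feasible with $R\le\bar R$. The gain is at most $\bar R/(4\epsilon)$.

## VI. Analytical Validation

### A. Setup

Take a horizontal arm made of two uniform rods, each of mass $6$ and length $1$:

$$M=\begin{bmatrix}10+6\cos q_2&2+3\cos q_2\\2+3\cos q_2&2\end{bmatrix},\qquad C\dot q=3\sin q_2\begin{bmatrix}-2\dot q_1\dot q_2-\dot q_2^2\\\dot q_1^2\end{bmatrix}.$$

Let both joints lie in $\mathcal J_v$, with $\bar v_i=3$ and $\mathcal U=[-10,10]^2$. Put $\vartheta=\arccos(-2/3)$, so that $3\sin\vartheta=\sqrt5$. Prescribe the reference and a pure end-effector moment by

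$$q_{\rm imp}(t)=(3t,\ \vartheta-t),\qquad J^\top F=\big(10+15\sin(\vartheta-t)\big)(1,1).$$

Use the nominal law $p=K_v(\dot q_{\rm imp}-\dot q)+K_p(q_{\rm imp}-q)$ with positive diagonal gains, and start on the reference.

This is the controller of [1] for the prescribed joint reference and an exact model. Its adaptive estimates and reference-model error may be taken identically zero, and its constant robust margin can be absorbed into the speed limit.

### B. Results

*1) Frontier.* The entries $|M_{12}|$ and $M_{11}$ sweep $[0,5]$ and $[4,16]$. Hence $L^*(\eta)=1/(4\eta)$ for $0<\eta\le8$. Assumption 2 holds with $(i,j)=(1,2)$ at $q_2=\vartheta$.

*2) Closed loop.* The infinite gain has a dynamic consequence, which is a manipulator instance of the non-uniqueness described in [5].

**Proposition 2.** In this setup, for every $\gamma,\rho>0$ and $k\ge0$, the closed loop has two distinct solutions on some interval $[0,T]$, and the wrench is admissible along both. One is $q_{\rm imp}$, which meets the torque limits. The other has

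$$u_1(t)=-10-5\rho t^2+O(t^3).$$

For $\rho=0$ and $k>0$, $q_{\rm imp}$ is the only solution for small $t$.

*Proof.* Along $q_{\rm imp}$, the command $p=0$ has torque $(-10,\ 12\sin q_2-10)$. This is feasible for small $t$, with the second torque strictly interior. By transparency, $q_{\rm imp}$ is a solution. Lemma 3 gives uniqueness when $\rho=0$.

For the second solution, put $q=(3t,\ \vartheta-t+\xi)$ and $m=2+3\cos q_2$. Then $p_1=0$ and $p_2=-K_{v,22}\dot\xi-K_{p,22}\xi$. The violation $s=-10-u_1$ equals $\psi-m\ddot\xi$, where

$$\psi=15\big(\sin(\vartheta-t)-\sin q_2\big)+3\sin q_2\,(4\dot\xi+\dot\xi^2).$$

Define $\xi$ by the analytic initial value problem

$$(1+km^2)\ddot\xi=p_2+(\rho+k\psi)m,\qquad\xi(0)=\dot\xi(0)=0.\tag{12}$$

Since $m(0)=0$, we have $\ddot\xi(0)=0$. Hence $p_2,\psi=O(t^2)$ and $m=\sqrt5\,t+O(t^2)$. It follows in turn that

$$\ddot\xi=\sqrt5\rho t+O(t^2),\qquad\psi=10\rho t^2+O(t^3),\qquad s=5\rho t^2+O(t^3).$$

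For small $t>0$, we have $s>0$ and the second torque is interior, so the cost in (5) is differentiable at $a=(0,\ddot\xi)$. Its derivative in $a_2$ is $\ddot\xi-p_2-(\rho+ks)m$, which vanishes by (12), and $a_2$ is interior to its interval. Its derivative in $a_1$ is $-(\rho+ks)M_{11}<0$, and $a_1=0$ is the upper end of its interval. Thus $a$ is the minimiser, and $q$ is a solution.

Finally, $\psi/m=O(t)$. The acceleration $(0,\psi/m)$ therefore lies in $\mathcal B(x)$, gives $u_1=-10$, and keeps $u_2$ interior. The wrench is admissible. $\blacksquare$

Both solutions have $q_1=3t$, so the data can be written as smooth functions of $x$ alone. For $k>0$ the slack QP is strongly convex and strictly feasible, and so satisfies MFCQ. The example therefore contradicts the Lipschitz conclusion of [1, Prop. 1]. It also shows that raising $\rho$ can speed up the onset of the violation.

## VII. Conclusion

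For static, transparent filters with joint-wise barrier bounds, the attainable gain and torque excess are determined exactly by the submatrices of the inertia matrix, and quadratic softening is optimal. On degenerate arms, the least gain at small excess is $1/(4\eta)$ regardless of the number of joints or the inertial parameters. Under the hypotheses of Theorem 2, the same order holds for arbitrary safe static feedback.

We have not verified Assumption 2 for general spatial arms. That question, and the benefit of memory or wrench preview, remain for future work.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

*1) Necessity.* Let $\pi$ be an $(L,\eta)$-filter and let $\sigma\in\Sigma$. Use the test data with $0<t\le t_0$. Since $p\in\mathcal K(x,b^0)$, transparency gives $\pi(x,p,b^0)=p$. Hence $a=\pi(x,p,b^t)$ satisfies $\|a-p\|\le Lt\sigma$. Lemma 1 gives $R\le t$ and

$$\eta t\ge\|e(Ma-b^t)\|\ge\sigma(t-Lt\sigma).$$

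Dividing by $t$ yields (10).

*2) Sufficiency.* If $\eta>0$ and $k=L/\eta$, then (10) says that $\sigma/(1+k\sigma^2)\le\eta$ on $\Sigma$. Thus $\phi\le\eta$ and $k\phi\le L$ at every state, and Lemma 2 applies.

If $\eta=0$, then $k\phi\le\sup_\Sigma1/\sigma\le L$ for every $k$. Among the minimisers of $\|e(Ma-b)\|$ over $\mathcal B$, let $a^\dagger$ be the unique one nearest to $p$, and let $e^\dagger$ be its excess. For $a_k=\pi_{0,k}$, with excess $e_k$,

$$\|a_k-p\|^2+k\big(\|e_k\|^2-\|e^\dagger\|^2\big)\le\|a^\dagger-p\|^2.$$

Both terms on the left are nonnegative. Every cluster point of $a_k$ therefore minimises the excess and is no farther from $p$ than $a^\dagger$. So $a_k\to a^\dagger$, and this limit is transparent, exact and $L$-Lipschitz in $b$. $\blacksquare$

*3) Corollary 1(i).* The least singular value of the relevant square submatrix is continuous on the connected set $\mathcal Q$. It takes the value zero and some value $\sigma_0>0$, so $(0,\sigma_0]\subset\Sigma$. The expression in (11) has maximum $1/(4\eta)$, attained at $\sigma=2\eta$. This proves the formula for $\eta\le\sigma_0/2$, and (10) fails for $\eta=0$.

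*4) Corollary 1(ii).* Take the test data with $0<t\le\min\{t_0,\rho\sigma\}$. By (8), every $a\in\mathcal B(x)$ has

$$\rho\|e\|_1\ge(t/\sigma)\|e\|\ge t\big(t-z^\top(a-p)\big).$$

Its cost in (5) is therefore at least $\tfrac12t^2+\tfrac12\|a-p-tz\|^2$. The feasible point $p+tz$ costs $t^2/2$, so it is the minimiser. Comparing $b^t$ with $b^0$ shows that the gain is at least $1/\sigma$. Since $\inf\Sigma=0$, no finite gain is possible.

Now take $t=t_0$. By (8), every point with zero excess costs at least $t_0^2/2$. The point $p$ has torque $u^0-t_0\sigma y$, so it costs at most $\rho\sqrt n\,t_0\sigma+kt_0^2\sigma^2/2$. This is smaller when $\sigma$ is small. The minimiser then has nonzero excess, although $\mathcal K\neq\emptyset$. $\blacksquare$

### B. Proof of Theorem 2

*1) A curve of admissible data.* By Assumption 2, there is a smooth curve $q(\delta)$, $|\delta|\le\delta_0$, strictly inside the position limits, with $q(0)=q^0$ and $w_j(q(\delta))=\delta$. Put

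$$x(\delta)=(q(\delta),\bar v_i\mathbf 1_i)\in\mathcal C^*,\qquad f=J(q^0)w(q^0).$$

At these states, $\ddot q_i=w^\top(u+J^\top F-C\dot q-G)$. Reduce $\delta_0$ so that $(Jw)^\top f>0$ along the curve, and define

$$F(\delta)=\frac{w^\top(C\dot q+G)-\min_{u\in\mathcal U}w^\top u}{(Jw)^\top f}\,f.$$

Under this wrench, $\min_{u\in\mathcal U}\ddot q_i=0$. Let $u^*(\delta)$ be a minimiser. The curve $(x(\delta),F(\delta))$ is $\kappa$-Lipschitz for some $\kappa>0$, and it does not depend on $\gamma$.

The accelerations produced by $u^*$ are bounded along the curve. Joint $i$ has acceleration $0$, which lies in its interval $[-2\gamma\bar v_i,0]$. Every other joint is at rest strictly inside its limits, so its interval contains $[-c\gamma,c\gamma]$ for a fixed $c>0$. Hence the curve lies in $\mathcal A$ once $\gamma$ and $\bar F$ are large.

*2) Statements (i) and (ii).* Consider a safe feedback with overshoot at most $\epsilon\ge0$, and write $u(\delta)$ for its value on the curve. It must give $\ddot q_i\le0$ there. Otherwise a solution with the constant wrench $F(\delta)$, which exists by Peano's theorem, would immediately exceed the speed limit. Thus

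$$\sum_rw_r(u_r-u_r^*)\le0.$$

Each term is at least $-\epsilon|w_r|$. With $W=\max_\delta\|w\|_1$, this gives $\delta(u_j-u_j^*)\le W\epsilon$.

The value $u_j^*$ is the lower torque limit for $\delta>0$ and the upper limit for $\delta<0$. Consequently,

$$u_j(-\delta)-u_j(\delta)\ge w_U-2W\epsilon/\delta,\qquad0<\delta\le\delta_0.$$

For $\epsilon=0$ this contradicts continuity at $\delta=0$, proving (i). For small $\epsilon>0$, take $\delta=4W\epsilon/w_U$. The torque then changes by at least $w_U/2$ over a distance of at most $2\kappa\delta$. This proves (ii) with $c_1=w_U^2/(16\kappa W)$.

*3) Statement (iii).* Take $\gamma>l\bar v_r/\bar q_r$ for all $r\in\mathcal J_p$. We first check that (4) has positive side lengths on $\mathcal C^*$. For $r\in\mathcal J_v$ the length is $2\gamma\bar v_r$. For $r\in\mathcal J_p$, assume $q_r\ge0$ by symmetry. The length divided by $\bar v_r$ is

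$$\gamma(h_r^++h_r^-)-l(\dot q_r/\bar q_r)(q_r/\bar q_r)^{l-1}.$$

If $\dot q_r\ge0$, this is positive because $h_r^-=1$. If $\dot q_r<0$, both contributions are nonnegative, and the second is positive unless $q_r=0$, where $h_r^+=1$. The side lengths thus stay positive near $\mathcal C^*$, and Lemma 3 makes the feedback locally Lipschitz there.

Along a solution, (4) gives $\dot h_r^\pm\ge-\gamma h_r^\pm$ if $r\in\mathcal J_v$ or $\pm\dot q_r>0$. At almost every other time, the velocity term in (3) has zero derivative and $[\pm q_r/\bar q_r]_+^l$ has nonpositive derivative, so $\dot h_r^\pm\ge0$. Each barrier therefore has nonnegative derivative almost everywhere that it is negative. It follows that $\mathcal C^*$ is invariant and the feedback is safe.

On $\mathcal A$, the data $M,\mathcal B,p,b$ are bounded and Lipschitz, and $R\le\bar R$ for some $\bar R>0$. Choose $k=\bar R^2/(4\epsilon^2)$. Lemma 2 gives $\|e\|\le\epsilon$, so $k\|e\|\le\bar R^2/(4\epsilon)$. Every coefficient in (9) is now $O(1/\epsilon)$, uniformly over pairs of points in $\mathcal A$. Hence $u=M\pi_{0,k}-b$ has Lipschitz constant $O(1/\epsilon)$ on $\mathcal A$. $\blacksquare$
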